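# The Critical Step Size for Bucket Brigade Adaptation on Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bucket brigade with constant step size $\varepsilon$ gives biased estimates, even after averaging. This essay asks when the bias spoils adaptation. We take a strongly connected chain with $N\ge3$ states, payoffs on its transitions, and every transition probability adjustable. The adaptive plan acts on the brigade's long run averages. It gives weight $\exp(-(g/\theta)^\alpha)$ to a transition whose estimate is $g$ below that of the best alternative. The critical step size is then exactly

$$(N-1)^{-|1-1/\alpha|}.$$

Below it, every equilibrium of the plan is within $O(\theta)$ of the best average payoff. Above it, some chain traps the plan at a loss that survives as $\theta\to0$. So at any fixed step size less than 1, the Boltzmann rule ($\alpha=1$) is the one rule in this family that is safe on all chains.

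**More Detailed Abstract**

We hold the transition probabilities still, run the brigade on excess payoffs, and average its adjustments. This gives an estimate for each transition. An equilibrium is a set of probabilities that the plan would choose again on seeing the estimates they produce.

Below the critical step size, equilibria exist and all are nearly optimal. For the Boltzmann rule the loss is at most $\theta\log K$, where $K$ is the largest number of exits from a state. This bound does not involve the step size, the payoffs, or the mixing time.

Above the critical step size, we construct a box of estimates that the plan cannot leave once $\theta$ is small. Traps also occur with payoffs on states, using three times as many states. Greedy choice with uniform exploration has a three state trap at every step size.

Finally, we study the averaged differential equation in which each probability grows in proportion to its estimate. It never lowers the average payoff, for any step size below 1. With a slowly fading bonus for rare transitions, its average payoff converges to the optimum.

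## 1 Basic Definitions

### 1.1 Introduction

Holland's bucket brigade [6] estimates values by passing cash backward along a trajectory. Westerdale [14] proved that on a strongly connected Markov chain its balances converge in probability as the step size goes to zero. He stresses that a working brigade keeps its step size constant. He also stresses that the estimates exist to guide adaptation, which his essay leaves aside.

These two remarks suggest a question. How small must the step size be for adaptation to end up in the right place?

One might expect every plan to suffer a loss of the order of the step size. In fact the answer depends sharply on how the plan turns estimates into probabilities. Boltzmann weights allow any step size below 1. Gaussian shaped weights need a step size below $1/\sqrt{N-1}$. Uniform exploration can fail at every step size.

The bias of constant step temporal difference methods is well studied for a fixed chain. Hu and Syed [7] give exact linear recursions for the moments. Huo, Chen and Xie [8] expand the bias in powers of a small step size. Our equation (4) comes from a first moment calculation of the same kind. Analyses of adaptation, such as [3], control the critic's error by making its step size small.

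Young and Sutton [15] exhibit inferior equilibria caused by function approximation. Asadi and Littman [1] show that Boltzmann updates can have several fixed points. Here each state has its own balance, and the traps are caused by the step size alone. We know of no earlier result that gives the critical step size or singles out the Boltzmann rule in this way.

Section 2 finds the estimates. Section 3 proves the main result, Theorem 1. Section 4 treats other payoffs and other plans. Throughout, $0<\varepsilon<1$.

### 1.2 Chains, Payoffs, and Marginal Utilities

A *diagram* is a strongly connected directed graph on $N\ge2$ states. Loops are allowed. Its edges are the legal transitions, and we write $e=ij$ for the transition $i\to j$. An *array* has one real entry for each legal transition.

Transition $e$ has a fixed payoff $m_e$ and an adjustable probability $P_e>0$. The plan controls all these probabilities, so the control problem is deterministic. Write $\tilde p$ for the stationary distribution, and define

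$$F_{ij}=\tilde p_iP_{ij},\qquad \bar m=\sum_eF_em_e,\qquad a_e=m_e-\bar m .$$

The frequency arrays $F$ are exactly the positive arrays that sum to 1 and have equal inflow and outflow at each state.

A *cycle* repeats no state. Let $m_C$ be the mean payoff around cycle $C$, and let $m^*=\max_Cm_C$. Every frequency array is a mixture of cycles, so $m^*$ is the supremum of $\bar m$. We call $m^*-\bar m$ the *loss*.

An array $z$ is *centered* if $\sum_jP_{ij}z_{ij}=0$ for every $i$. The state values $c$ are the numbers, unique up to a common constant, that center the array

$$\xi_{ij}=a_{ij}+c_j-c_i .$$

As in [14], we call $\xi_{ij}$ the *marginal utility* of the transition. We use the inner product $\langle z,z'\rangle=\sum_eF_ez_ez'_e$ and its norm $\|z\|$.

### 1.3 The Brigade and Its Estimates

State $k$ holds cash $x_k$. On transition $i\to j$, state $j$ pays $\varepsilon x_j$ to state $i$, and state $i$ is also credited with $\varepsilon a_{ij}$.

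When payoffs depend only on the state, this is the brigade of [14] without its optional correction of total cash. We merely credit the payoff on leaving a state instead of on entering it. As in that essay's convergence proof, $\bar m$ is taken as known.

The current state has just made a payment, so we restore it before comparing balances. Put $y_k=x_k/(1-\varepsilon)$ for the current state, and $y_k=x_k$ for the others. Transition $i\to j$ then changes only $y_i$. It adds $\varepsilon\Delta$ to $y_i$, where

$$\Delta=a_{ij}+y_j-y_i\quad(j\ne i),\qquad\qquad \Delta=\frac{a_{ii}}{1-\varepsilon}\quad(j=i).\tag{1}$$

On a diagram without loops, this is exactly undiscounted tabular TD(0) [13].

Let $X_t$ be the state at time $t$. The following lemma is proved in the appendix.

**Lemma 1** *On the two sided stationary chain, recursion (1) has a stationary integrable solution modulo constant vectors. At time $t$ it is a function of $(X_u)_{u\le t}$. Let $d_{ij}$ be its expectation of $\Delta$, given that the transition is $i\to j$. From any initial state and balances, the average of $\Delta$ over the occurrences of $i\to j$ converges to $d_{ij}$ with probability 1.*

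We call $d=d(P)$ the array of *estimates*. It is the brigade's version of $\xi$.

### 1.4 Choice Rules and Equilibria

Given an array $z$, the *gap* of transition $ij$ is $g_{ij}=\max_kz_{ik}-z_{ij}$. The choice rule of *shape* $\alpha>0$ and *temperature* $\theta>0$ is

$$P^\theta(z)_{ij}=\frac1{Z_i}\exp\big(-(g_{ij}/\theta)^\alpha\big),\tag{2}$$

where $Z_i$ normalizes the row. Note that $1\le Z_i\le N$. Shape 1 is the Boltzmann rule.

Put $\Phi_\theta(z)=d(P^\theta(z))$. One application of $\Phi_\theta$ chooses probabilities and then measures the new estimates. If $z=\Phi_\theta(z)$, we call $P^\theta(z)$ an *equilibrium*.

A rule is *safe* on a diagram with given payoffs if the largest loss among its equilibria tends to zero as $\theta\to0$.

## 2 The Estimates at a Fixed Step Size

### 2.1 The Last Departure Matrix $T$

Take states $i\ne k$, and let $f=kj$ be an exit from $k$. Suppose the stationary chain is now at $i$. Define $T_{ik,f}$ to be the probability that its latest departure from $k$ was by $f$.

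Let $q_j$ be the probability of reaching $i$ before $k$ when starting from $j$, so $q_i=1$ and $q_k=0$. The expected number of visits to $i$ before reaching $k$ is $q_j$ times a factor independent of $j$. Hence

$$T_{ik,kj}=\frac{P_{kj}\,q_j}{h(k,i)},\qquad h(k,i)=\sum_jP_{kj}\,q_j .\tag{3}$$

Here $h(k,i)$ is the probability that an excursion from $k$ visits $i$.

For a legal transition $e=ik$ this defines $T_{ef}$. For a loop we put $T_{ee}=1$. All other entries are zero. Thus $T$ is a row stochastic matrix indexed by transitions.

The number $F_eT_{ef}$ is the frequency of excursions from $k$ that begin with $f$ and end with $e$. Summing over $e$ gives $F_f$. By Jensen's inequality, $\|Tz\|\le\|z\|$ for every array $z$.

### 2.2 An Equation for the Estimates

**Lemma 2** *The array $d$ is centered, and there is a vector $v$ such that*

$$d_{ik}-\varepsilon(Td)_{ik}=a_{ik}+v_k-v_i\tag{4}$$

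*for every legal transition $ik$.*

**Proof:** Let $\bar y$ be the stationary solution, normalized so that its entries sum to zero. A step from $i$ adds $\varepsilon\Delta$ to entry $i$ and subtracts $\varepsilon\Delta/N$ from every entry. In both cases of (1),

$$\Delta_t=a_{X_tX_{t+1}}+\bar y_{X_{t+1}}(t+1)-\bar y_{X_t}(t)+\varepsilon\Delta_t/N .$$

Taking expectations gives $E\Delta_t=0$. Stationarity of entry $k$ then gives $\sum_jF_{kj}d_{kj}=0$. So $d$ is centered.

Let $M_{jk}=E[\bar y_k(t)\mid X_t=j]$. By the Markov property and stationarity,

$$\tilde p_jM_{jk}=\sum_iF_{ij}M_{ik}+\varepsilon F_{kj}d_{kj}-\frac\varepsilon N\sum_iF_{ij}d_{ij}.$$

Terms for illegal transitions are zero.

Let $R_{jk}=\sum_fT_{jk,f}\,d_f$ for $j\ne k$, and let $R_{kk}=0$. For $j\ne k$, conditioning on the previous state gives

$$\tilde p_jR_{jk}=\sum_iF_{ij}R_{ik}+F_{kj}d_{kj}.$$

This also holds for $j=k$, because the two sides have equal sums over $j$.

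Put $Q=M-\varepsilon R$. Then $\tilde p_jQ_{jk}-\sum_iF_{ij}Q_{ik}$ does not depend on $k$. So the difference of two columns of $Q$ is harmonic for the reversed chain, and is therefore constant. Thus $Q_{jk}=Q_{j1}+v_k$ for some vector $v$. For $i\ne k$ we get

$$d_{ik}=a_{ik}+M_{ik}-M_{ii}=a_{ik}+v_k-v_i+\varepsilon R_{ik}.$$

This is (4). For a loop, (4) says $(1-\varepsilon)d_{ii}=a_{ii}$, which is in (1). ■

Summing (4) around a cycle $C$ of length $\ell$ gives the *cycle equation*

$$\sum_{e\in C}\big(d_e-\varepsilon(Td)_e\big)=\ell\,(m_C-\bar m).\tag{5}$$

**Lemma 3** *Every centered solution $d$ of (4) satisfies $\|d-\xi\|\le\varepsilon\|d\|$. There is just one centered solution, and it depends smoothly on $P$ and the payoffs.*

**Proof:** Define the array $b_{ik}=v_i-c_i$. Then $(Tb)_{ik}=v_k-c_k$, so (4) reads

$$d-\xi+b=T(b+\varepsilon d).$$

Centered arrays are orthogonal to $b$. Taking norms gives

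$$\|d-\xi\|^2+\|b\|^2\le\|b\|^2+\varepsilon^2\|d\|^2 .$$

If $a=0$ then $\xi=0$, so $d=0$ and $v$ is constant. Hence (4), the centering equations, and $v_1=0$ form a consistent linear system of full column rank. Its coefficients are smooth in $P$ and the payoffs, and so is its solution. ■

## 3 The Critical Step Size

In this section $N\ge3$, and we write

$$p=1/\alpha,\qquad \varepsilon^*=(N-1)^{-|1-p|}.$$

### 3.1 Surprise Around a Cycle

Call $s_e=-\log P_e$ the *surprise* of $e$. For $e=ik$ with $i\ne k$, define the *return surprise* $t_e=-\log h(k,i)$. Both are non-negative. Since $q_j\le1$, equation (3) gives

$$T_{ef}\le\exp(t_e-s_f).\tag{6}$$

**Lemma 4** *Let $C$ be a cycle of length $\ell\ge2$, and let $\Sigma=\sum_{e\in C}s_e$. Then $t_e\le\Sigma-s_e$ for each $e\in C$, and $\sum_{e\in C}t_e\le\Sigma$.*

**Proof:** Let $e=ik$. An excursion from $k$ can reach $i$ by following the rest of the cycle. This proves the first inequality.

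Watch the chain only when it is at $i$ or $k$. Passages from $i$ to $k$ alternate with passages from $k$ to $i$, so they are equally frequent. Hence

$$\tilde p_k\,h(k,i)=\tilde p_i\,h(i,k)\ge\tilde p_iP_{ik}.$$

Thus $t_e\le s_e+\log\tilde p_k-\log\tilde p_i$. Sum this around the cycle. ■

**Lemma 5** *On such a cycle,*

$$\sum_{e\in C}t_e^{\,p}\le(\ell-1)^{|1-p|}\sum_{e\in C}s_e^{\,p}.$$

**Proof:** First let $p\ge1$, and put $\sigma=\min s_e\le\Sigma/2$. By Lemma 4, the vector $t$ lies in the polytope

$$0\le t_e\le\Sigma-\sigma,\qquad \sum t_e\le\Sigma .$$

The convex function $\sum t_e^p$ is largest at a vertex. At a vertex, the nonzero entries are at most one $\Sigma-\sigma$ and one $\sigma$. So

$$\sum t_e^p\le(\Sigma-\sigma)^p+\sigma^p .$$

Now $\Sigma-\sigma$ is the sum of the other $\ell-1$ surprises. Its $p$'th power is at most $(\ell-1)^{p-1}$ times the sum of their $p$'th powers. This proves the case $p\ge1$.

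Now let $p<1$, and put $\sigma=\max s_e$ and $u=\min t_e$. Lemma 4 gives $u\le\Sigma-\sigma$ and $u\le\Sigma/\ell\le\sigma$. By concavity and then subadditivity,

$$u^p+(\Sigma-u)^p\le\sigma^p+(\Sigma-\sigma)^p\le\sum s_e^p .$$

The other $\ell-1$ return surprises total at most $\Sigma-u$. Therefore

$$\sum t_e^p\le u^p+(\ell-1)^{1-p}(\Sigma-u)^p\le(\ell-1)^{1-p}\sum s_e^p .\qquad ■$$

### 3.2 The $\varepsilon<\varepsilon^*$ Case

**Lemma 6** *Suppose $\varepsilon<\varepsilon^*$. There are constants $\kappa<1$ and $B$, depending only on $N$, $\alpha$, and $\varepsilon$, such that the following holds. At every equilibrium of temperature $\theta$, every cycle $C$ of length $\ell$ satisfies*

$$\ell\,(m_C-\bar m)\le B\theta-(1-\kappa)\sum_{e\in C}g_e ,\tag{7}$$

*where $g$ is the array of gaps of $d$.*

**Proof:** Choose $\delta>0$ so that $\kappa=(1+\delta)^2\varepsilon/\varepsilon^*<1$. There is a constant $B_1$ such that

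$$(x+w)^p\le(1+\delta)x^p+B_1w^p\qquad\text{for all }x,w\ge0.$$

Let $B_2=N\sup_{w\ge0}w^p\exp(-w)$. In this proof, $O(\theta)$ means $\theta$ times a quantity bounded in terms of $N$, $\alpha$, and $\varepsilon$.

By (2), $s_e=(g_e/\theta)^\alpha+\log Z_i$. Hence

$$g_e\le\theta s_e^p\le(1+\delta)g_e+O(\theta).\tag{8}$$

Suppose $e$ is not a loop, and put $w_f=\max(0,s_f-t_e)$. By (6), $T_{ef}\le\exp(-w_f)$. Therefore

$$(Tg)_e\le\theta\sum_fT_{ef}(t_e+w_f)^p\le(1+\delta)\,\theta\,t_e^p+B_1B_2\theta .$$

Sum this around a cycle of length $\ell\ge2$. Using Lemma 5, $\ell\le N$, and (8), we obtain

$$\varepsilon\sum_{e\in C}(Tg)_e\le\kappa\sum_{e\in C}g_e+O(\theta).\tag{9}$$

For a loop, (9) is immediate, since $(Tg)_e=g_e$ and $\varepsilon\le\kappa$.

Since $d$ is centered, $d_{ik}=\mu_i-g_{ik}$, where $\mu_i=\sum_jP_{ij}g_{ij}$. By (8), $0\le\mu_i\le B_2\theta$. Also $(Td)_{ik}=\mu_k-(Tg)_{ik}$. So the cycle equation becomes

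$$\ell(m_C-\bar m)=(1-\varepsilon)\sum_{i\in C}\mu_i-\sum_{e\in C}g_e+\varepsilon\sum_{e\in C}(Tg)_e .$$

Now use (9). ■

Applied to a best cycle, (7) bounds the loss by $B\theta$. For the Boltzmann rule we can do better.

**Lemma 7** *If $\alpha=1$ and no state has more than $K$ exits, every equilibrium has loss at most $\theta\log K$.*

**Proof:** Here $d_{ik}=\theta(H_i-s_{ik})$, where $H_i\le\log K$ is the entropy of row $i$ of $P$. If $e$ is not a loop, (6) gives

$$(Ts)_e\le t_e-\sum_fT_{ef}\log T_{ef}\le t_e+\log K .$$

By Lemma 4, $\sum_C(Ts)_e\le\Sigma+\ell\log K$. This is also true for a loop. The cycle equation now gives

$$\frac{\ell(m_C-\bar m)}\theta=(1-\varepsilon)\sum_{i\in C}H_i-\Sigma+\varepsilon\sum_{e\in C}(Ts)_e\le\ell\log K-(1-\varepsilon)\Sigma .$$

Drop the last term and take a best cycle. ■

**Lemma 8** *If $\varepsilon<\varepsilon^*$, there is an equilibrium at every temperature.*

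**Proof:** We use Schaefer's theorem [11]. A continuous map $\Phi$ of a Euclidean space into itself has a fixed point if the set of solutions of $z=\lambda\Phi(z)$, with $0<\lambda\le1$, is bounded.

The map $\Phi_\theta$ is continuous by Lemma 3. Suppose $z=\lambda\Phi_\theta(z)$. Then $P^\theta(z)$ is an equilibrium of temperature $\theta/\lambda$, with estimates $z/\lambda$. Every transition lies on a cycle, so (7) bounds every gap of $z$ by

$$\frac{B\theta+N(\max m-\min m)}{1-\kappa}.$$

Since $z$ is centered, it is bounded too. ■

### 3.3 The $\varepsilon>\varepsilon^*$ Case

Now $\alpha\ne1$. Put $n=N-1$, and number the states $0,\dots,n$. We use two diagrams. Both contain these transitions:

- a loop at 0, with payoff 0;
- a *rung* $k\to k+1$ for each $k<n$, with payoff $-1$;
- a *jump* $0\to n$, with payoff $-S$.

Each state $k\ge1$ also has one *descent*.

**The ladder** is used when $\alpha>1$. Its descents are $k\to k-1$, each with payoff $\varepsilon$. Since $\varepsilon>\varepsilon^*$, we can choose $S$ with

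$$n^{p}<S<\varepsilon n .$$

Jumping and then descending earns $\varepsilon n-S>0$.

**The cliff** is used when $\alpha<1$. Its descents are $k\to0$, with payoff $\varepsilon$ for $k<n$ and payoff $\varepsilon S$ for $k=n$. Since $\varepsilon>\varepsilon^*$, we can choose $S$ with

$$n/\varepsilon<S<n^{p}.$$

Climbing all the rungs and then descending earns $\varepsilon S-n>0$.

So $m^*>0$ on both diagrams. Let $z^*$ be the array that is $-1$ on the rungs, $-S$ on the jump, and 0 on the loop and the descents.

**Lemma 9** *On either diagram there is a closed box $\mathcal B$, centered at $z^*$ and with nonempty interior, such that as $\theta\to0$,*

$$\Phi_\theta(z)\to z^*\qquad\text{and}\qquad\bar m(P^\theta(z))\to0$$

*uniformly for $z\in\mathcal B$.*

**Proof:** Write $u_k$ for the probability of the rung leaving $k$, and $\rho$ for the probability of the jump. Let $U=u_0u_1\cdots u_{n-1}$.

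We have $S^\alpha>n$ on the ladder and $S^\alpha<n$ on the cliff. So on a small enough box, (2) gives these uniform limits:

$$u_k\to0,\qquad\rho\to0,\qquad \rho/U\to0\ \text{ (ladder)},\qquad U/\rho\to0\ \text{ (cliff)}.\tag{10}$$

The limiting chain descends to 0 and stays there. Hence $\bar m\to0$.

Each diagram has $2N$ transitions, and $N$ cycles other than the loop. The centering equations and these cycle equations form a square linear system for $d$. We will show that its coefficients converge uniformly, and that $z^*$ is the only solution of the limiting system. This will prove the lemma.

The limiting centering equations say that $d=0$ on the loop and on the descents. For the cycle equations we need the limit of $T$, which we read from (3).

*The ladder.* If $e$ is a rung or the jump, row $e$ of $T$ is concentrated on a descent. So these rows contribute nothing in the limit.

Let $e$ be the descent $k+1\to k$. An excursion from $k$ can reach $k+1$ by the rung, which has probability $u_k$. Any other way uses the jump.

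For $k=0$, that other way has probability at most $\rho$. For $k\ge1$, each visit to 0 leads to the jump with probability $\rho$, and straight up to $k$ with probability $u_0\cdots u_{k-1}$. So the other way has probability at most $\rho/(u_0\cdots u_{k-1})$.

In either case its ratio to $u_k$ is at most $\rho/U$. By (10), row $e$ concentrates on the rung $k\to k+1$. The limiting cycle equations are

$$(1-\varepsilon)d_{k,k+1}=-1+\varepsilon\quad(0\le k<n),\qquad\quad d_{0n}-\varepsilon\sum_{k<n}d_{k,k+1}=-S+\varepsilon n .$$

Their only solution is $z^*$.

*The cliff.* Let $e$ be the rung $k-1\to k$, with $k<n$. After either exit from $k$, the chain arrives at 0 without returning to $k$. So $q_j$ is the same for both exits, and $T_{ef}=P_f$. State $n$ has only one exit. So the rows of the rungs and the jump again concentrate on descents.

For the descent $k\to0$ with $k<n$, the last departure from 0 must have been the rung $0\to1$. For the descent $n\to0$, it was the jump with probability $\rho/(\rho+U)$, which tends to 1. The limiting cycle equations are

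$$d_{01}+\dots+d_{k-1,k}-\varepsilon d_{01}=-k+\varepsilon\qquad(1\le k<n),$$

$$(1-\varepsilon)d_{0n}=-S+\varepsilon S,$$

$$d_{01}+\dots+d_{n-1,n}-\varepsilon d_{0n}=-n+\varepsilon S .$$

Solving them in order gives $z^*$ as the only solution. ■

For small $\theta$, then, $\Phi_\theta$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point in $\mathcal B$. Since $\mathcal B$ is convex, a plan that repeatedly moves $z$ part or all of the way to $\Phi_\theta(z)$ can never leave it. We call such a box a *trap*.

Lemmas 6 through 9 together prove the main result.

**Theorem 1** *Let $N\ge3$, $\alpha>0$, $0<\varepsilon<1$, and $\varepsilon^*=(N-1)^{-|1-1/\alpha|}$. Use the choice rule (2).*

*(a) Suppose $\varepsilon<\varepsilon^*$. On every diagram with $N$ states, with any transition payoffs, equilibria exist at every temperature $\theta$. Each has loss at most $B\theta$, where $B$ depends only on $N$, $\alpha$, and $\varepsilon$. If $\alpha=1$, then $\varepsilon^*=1$, and we can take $B=\log K$, where $K$ is the largest number of exits from a state.*

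*(b) Suppose $\varepsilon>\varepsilon^*$. There is a diagram with $N$ states, and there are transition payoffs on it, for which one box is a trap at all sufficiently small temperatures. The trap contains an equilibrium. As $\theta\to0$, the loss tends to a positive constant uniformly on the trap.*

### 3.4 Why Boltzmann?

This subsection is informal, and no proof relies on it.

When cash is passed back along $i\to k$, state $k$ still carries the effect of its last departure. Suppose the usual way of getting from $k$ to $i$ starts with a bad transition. Then $k$ is poor at just those times when it has to pay $i$. So a good cycle can be blamed for bad transitions that do not belong to it.

Lemma 4 limits the blame, but it measures blame in surprise. The return surprises around a cycle total no more than the cycle's own surprises. The Boltzmann rule converts surprise to cash linearly, so the same is true in cash. The factor $\varepsilon<1$ then leaves a margin.

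Any other shape distorts the conversion. On the cliff, many small surprises are exchanged for one large one. On the ladder, one large surprise is exchanged for many small ones. Lemma 5 says that these are the worst exchanges possible.

Comparing rare routes by their exponential costs is a method of Freidlin and Wentzell [4]. The new ingredient here is the feedback of those routes into the estimates.

## 4 Extensions

### 4.1 Payoffs on States

The traps used a loop and payoffs on transitions. Neither is essential.

Insert a new state in the middle of each transition $e$. Give it payoff $m_e$, and give the old states payoff 0. A transition now earns the payoff of the state it leaves. Average payoffs are halved, and the two halves of $e$ have total excess payoff $a_e$.

We claim that the new estimates are $d_e$ on the first half of $e$ and 0 on the second half. This array is centered. Keep $v$ on the old states, and put $v_e=v_i+d_e+\bar m/2$ at the middle of $e=ik$.

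The new $T$ takes the first half of $e$ to its second half. It takes the second half of $e$ to the first half of $f$ with probability $T_{ef}$. So (4) holds on the first half by the definition of $v_e$, and on the second half by the old equation (4). Lemma 3 proves the claim.

Equilibria therefore carry over, with half the loss. The ladder and the cliff now have $3N$ states. If $\alpha\ne1$, then $\varepsilon^*\to0$ as $N\to\infty$. So we have the following.

**Corollary 1** *Fix any $\varepsilon\in(0,1)$. Among the rules (2), the Boltzmann rule is the only one that is safe on all diagrams with all payoffs. This remains true if we allow only diagrams without loops and payoffs on states. In that setting the brigade is tabular TD(0).*

### 4.2 Uniform Exploration

Another common rule gives probability $\eta$ to each inferior exit, and the remaining probability to the best exit.

Use the cliff with $n=2$ and any $S>2/\varepsilon$. Near $z^*$ we have $\rho=\eta$ and $U=\eta^2$, so (10) holds as $\eta\to0$. The proof of Lemma 9 used the choice rule only through (10). This gives the next result.

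**Corollary 2** *For every $\varepsilon\in(0,1)$ there is a three state diagram, with transition payoffs, on which this rule has a trap for all small $\eta$. The loss in the trap tends to a positive constant as $\eta\to0$.*

### 4.3 A Plan That Always Climbs

Theorem 1(a) locates the equilibria, but does not say that a plan finds them. We can prove more about the *proportional plan*

$$\frac{dP_e}{dt}=P_e\,d_e(P).\tag{11}$$

The rows of $P$ keep summing to 1 because $d$ is centered. With $\xi$ in place of $d$, this is Kakade's natural policy gradient [9].

**Theorem 2** *On every diagram, and for every $\varepsilon\in(0,1)$, solutions of (11) satisfy*

$$\frac{\|\xi\|^2}{1+\varepsilon}\le\frac{d\bar m}{dt}\le\frac{\|\xi\|^2}{1-\varepsilon}.$$

**Proof:** Let $P'$ be another transition matrix on the diagram, and use primes for its frequencies and average payoff. Since $F'$ is balanced and $\xi$ is centered for $P$,

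$$\bar m'-\bar m=\sum_eF'_e\xi_e=\sum_{ij}\tilde p'_i(P'_{ij}-P_{ij})\xi_{ij}.\tag{12}$$

This is the standard perturbation identity [12]. Differentiating it gives $d\bar m/dt=\langle d,\xi\rangle$.

Completing the square in Lemma 3 gives

$$\Big\|d-\frac{\xi}{1-\varepsilon^2}\Big\|\le\frac{\varepsilon\|\xi\|}{1-\varepsilon^2}.$$

Take the inner product with $\xi$, and use the Cauchy–Schwarz inequality. ■

So the plan climbs at least half as fast as it would with the true marginal utilities. It climbs strictly unless all cycles have the same mean payoff.

### 4.4 Does It Reach the Top?

It does if rare transitions get a bonus. Run (11), but feed the brigade the payoffs

$$r_e=m_e+\tau/F_e,\qquad\tau>0.$$

These payoffs are the gradient of

$$J_\tau(F)=\sum_eF_em_e+\tau\sum_e\log F_e .$$

Using the gradient of a concave function of the frequencies as a payoff is a device found in [5].

The function $J_\tau$ is strictly concave on the frequency arrays, and tends to $-\infty$ at their boundary. So it has a unique maximizer $G_\tau$. Let $J^*_\tau$ be the maximum, and let $L$ be the number of legal transitions. Below, $\bar m$ and the loss still refer to the original payoffs.

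**Theorem 3** *Take any diagram, any $\varepsilon\in(0,1)$, and any positive initial probabilities. Run (11) with the bonus.*

*(a) If $\tau$ is constant, then $F(t)\to G_\tau$, and*

$$J_\tau^*-J_\tau(F(t))\le\exp(-\tau t)\,\big(J_\tau^*-J_\tau(F(0))\big).$$

*The limit does not depend on $\varepsilon$, and its loss is at most $L\tau$.*

*(b) If $\tau(t)>0$ is smooth, decreases to zero, and has infinite integral, then $\bar m(t)\to m^*$.*

**Proof:** Let $\xi$ be the marginal utilities for the payoffs $r$ at the current $P$. Put $G=G_\tau$ and $\zeta_e=G_e/F_e$. The first equality in (12), applied to $r$, gives

$$\langle\zeta-1,\xi\rangle=\sum_e(G_e-F_e)r_e=J_\tau^*-J_\tau(F)+\tau\sum_e(\zeta_e-1-\log\zeta_e).$$

Since $F_e\max(1,\zeta_e)\le1$, we have

$$\zeta_e-1-\log\zeta_e=\int_1^{\zeta_e}\frac{w-1}{w}\,dw\ge\frac{(\zeta_e-1)^2}{2\max(1,\zeta_e)}\ge\tfrac12F_e(\zeta_e-1)^2 .$$

Also

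$$\langle\zeta-1,\xi\rangle\le\frac\tau2\|\zeta-1\|^2+\frac1{2\tau}\|\xi\|^2 .$$

Together these give $\|\xi\|^2\ge2\tau(J^*_\tau-J_\tau(F))$.

Write $J(t)=J_{\tau(t)}(F(t))$. The motion of $F$ contributes $\sum_er_e\,dF_e/dt$ to $dJ/dt$. By Theorem 2, applied with the payoffs $r$ frozen, this is at least $\|\xi\|^2/(1+\varepsilon)$. A decrease in $\tau$ only raises $J$, because $\log F_e\le0$. Hence

$$\frac{dJ}{dt}\ge\tau\,(J^*_\tau-J).\tag{13}$$

In particular $\tau\sum_e\log F_e\ge J(0)-m^*$. So the probabilities stay away from zero on bounded time intervals, and the solution exists for all time.

For (a), integrate (13). Uniqueness of the maximizer gives $F(t)\to G_\tau$. At $G_\tau$ we must have $\xi=0$, since otherwise $J$ would rise further. The mean of $r$ around a best cycle then equals its overall average, which is $\bar m+L\tau$. So $m^*\le\bar m+L\tau$.

For (b), note that $J_\tau^*\to m^*$ as $\tau\to0$. Given $\delta>0$, inequality (13) eventually gives $dJ/dt\ge\tau(m^*-\delta-J)$. Since $\int\tau\,dt=\infty$, we get $\liminf J\ge m^*-\delta$. Finally, $J\le\bar m\le m^*$. ■

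## 5 What Is Settled, and What Is Not?

A small step size is needed for accurate values, but it is not always needed for good adaptation. At every step size below 1, Boltzmann equilibria are nearly optimal, and the proportional plan with a fading bonus approaches the optimum. For each other shape of choice rule, the largest safe step size shrinks as a power of the number of states, and Theorem 1 gives it exactly.

These results concern plans that control every transition and act on long run averages. We have not treated uncontrolled random transitions, plans that change $P$ after every step, or an unknown $\bar m$.

Three questions within our setting remain open. We have not decided the boundary case $\varepsilon=\varepsilon^*$. We have not shown that iterating $\Phi_\theta$ converges in the safe range. And we do not know whether the proportional plan always approaches the optimum without a bonus.

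## Appendix

### A Existence of the Long Run Averages

We prove Lemma 1 by running the recursion from the infinite past. This is a standard construction; see [2], and [16] for TD with small steps.

Treat $y$ as a column vector modulo constant vectors, with norm $\max y-\min y$. Step $t$ is an affine map $y\mapsto A_ty+b_t$, and $b_t$ is bounded. By (1), $A_t$ is row stochastic with positive diagonal, and its entry at the transition taken is positive. No such matrix increases the norm.

Choose a closed tour that uses every legal transition. The product of the matrices along it is positive on the diagonal and at every legal transition. So the product along $N$ repetitions is strictly positive, and it shrinks the norm by a factor less than 1.

From every state, the chain has positive probability of traversing these repetitions within a fixed number of steps. Hence the expected operator norm of a product of $k$ consecutive matrices decays geometrically in $k$.

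On the two sided stationary chain, the series

$$\sum_{u<t}A_{t-1}\cdots A_{u+1}\,b_u$$

therefore converges absolutely, in mean and with probability 1. It is a stationary solution, and a function of $(X_u)_{u\le t}$.

Its distance from any other solution never increases, and tends to zero with probability 1. The quantity $\Delta$ depends on $y$ only through differences of entries. The stationary chain is ergodic [10], so Birkhoff's theorem gives the stated averages. Every initial state has positive stationary probability, so the conclusion holds from each of them. ■
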